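# A randomized event-triggered scheduler can improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and, for each fixed disturbance, almost surely transmit less

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler decides when to send the state of a discrete-time linear plant to a remote controller. The plant is controllable and observable, and the disturbance acts on every state. Let $\gamma_h$ be the optimal $\ell_2$ gain when transmissions have period $h$. We allow the scheduler to keep memory and to toss coins. The gain bound must hold for every outcome of the coins, while the bound on the average rate must hold almost surely for each fixed square-summable disturbance. We show that both the gain $\gamma_h$ and the rate $1/h$ can be strictly improved if and only if $\gamma_h>\gamma_1$. We also find the optimal gain at rate $1/h$, up to plant-dependent constants. If the spectral radius of the plant exceeds one, it is of order $\gamma_h/\sqrt h$, whereas deterministic schedulers with unlimited memory remain at order $\gamma_h$. Otherwise it is of order $\gamma_h$.

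## I. Introduction

Whether event-triggered control (ETC) outperforms periodic control at equal communication depends on how performance is measured. For an average quadratic ($h_2$) cost it does. This goes back to [1] and is the basis of the notion of consistency [2].

For the $\ell_2$ gain the known results are much less favorable. The gain of a time-triggered schedule is set by its longest interval [3], [4]. The event-triggered policies of [5], [6] match the gain of periodic control and never transmit at a higher rate, but certain disturbances force the periodic rate. In [6] these disturbances are characterized and shown to be atypical. The main theorem of Antunes and Hespanha [7] states that no scheduler and controller improve both gain and rate for all disturbances. It concerns deterministic policies that use only data since the last transmission and satisfy some technical conditions.

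The disturbance constructed in [7] simulates the scheduler, to find out when the next transmission will occur. This suggests a question. *Can a scheduler that cannot be simulated, because it tosses private coins, beat periodic control without any weakening of the gain guarantee?* We insist that the gain bound hold for every outcome of the coins, so that it can still be used in small-gain arguments. Only the rate guarantee is probabilistic.

Under standard assumptions on the plant, the answer is yes whenever period $h$ is worse than period one (Theorem 1). The improvement is by a fixed margin, and no fixed disturbance is exceptional. For exponentially unstable plants the gain improves by a factor of order $\sqrt h$. This order is optimal, and deterministic policies achieve only a bounded factor, however much they remember (Theorem 2). There is no conflict with [7], since our scheduler is random and has memory. We do not use the theorem of [7].

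Several ingredients come from elsewhere. Random triggering is familiar in stochastic estimation [8], and triggering on an accumulated dissipation surplus appears in [5], [9]. The phase-averaged gain used below corresponds to the performance frequency gain of [10], and staking a fixed fraction of a surplus is proportional betting [11]. The distinction between adversaries that do and do not see the coins is from online algorithms [12]. Our lower bounds follow Yao's method of random inputs [13]. That adaptivity can become useful for linear problems once randomization is allowed was shown in numerical analysis in [14].

Section II sets up the problem and Section III contains the main results. Examples and conclusions follow in Sections IV and V. The supporting lemmas are proved in Section VI.

## II. Problem formulation

The plant is that of [7]:

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t=C_2x_t+D_{21}u_t,\qquad t\ge0,\tag{1}$$

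with $x_t,w_t\in\mathbb R^n$, $C_2^\top D_{21}=0$, $Q=C_2^\top C_2$ and $R=D_{21}^\top D_{21}$. Unless stated otherwise, $x_0=0$.

**Assumption 1.** $(A,B)$ is controllable, $(A,C_2)$ is observable, and $R>0$.

We write $|\cdot|$ for the Euclidean norm, $|v|_W^2=v^\top Wv$, and $\|\cdot\|$ for the $\ell_2$ norm of a sequence or the spectral norm of a matrix. The letter $C$ denotes positive constants whose values may change.

Let $\sigma_t=1$ if $x_t$ is transmitted and $\sigma_t=0$ otherwise, and let $N_T=\sum_{t<T}\sigma_t$. The coins are generated from a *seed* $\omega$, uniform on $[0,1)$. A scheduler and controller *pair* $\pi$ consists of Borel maps

$$\sigma_t=\mu_{\sigma,t}(\omega,x_0,\dots,x_t),\qquad u_t=\mu_{u,t}\big(\omega,(\sigma_k,\sigma_kx_k)_{k\le t}\big).\tag{2}$$

A policy is *deterministic* if it ignores $\omega$. The gain and rate of a pair are

$$\gamma_\pi=\inf\{\gamma:\ \|z\|\le\gamma\|w\|\text{ for all }w\in\ell_2\text{ and all }\omega\},\tag{3}$$

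$$r_\pi=\inf\{r:\ \text{for each }w\in\ell_2,\ \limsup_{T\to\infty}N_T/T\le r\text{ almost surely}\}.\tag{4}$$

### A. Periodic control

Let $\gamma_h$ be the infimum of the gains achievable when transmissions occur at the multiples of $h$. Assumption 1 gives $\gamma_1>0$. We need two known facts.

First, let $\gamma>\gamma_1$. By standard $h_\infty$ theory [15, Ch. 3], the Riccati equation

$$P=Q+A^\top FA-A^\top FB\tilde R^{-1}B^\top FA,$$

where $W=\gamma^2I-P$, $F=P+PW^{-1}P$ and $\tilde R=R+B^\top FB$, has a stabilizing solution with $0<P<\gamma^2I$. This solution is continuous in $\gamma$. For $K_\gamma=-\tilde R^{-1}B^\top FA$, the matrix $A+BK_\gamma$ is Schur and the feedback $u=K_\gamma x$ has gain strictly below $\gamma$. With $L=W^{-1}P$ and $v_t=w_t-L(Ax_t+Bu_t)$, completing squares gives

$$|z_t|^2-\gamma^2|w_t|^2+|x_{t+1}|_P^2-|x_t|_P^2=|u_t-K_\gamma x_t|_{\tilde R}^2-|v_t|_W^2.\tag{5}$$

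Second, if $\gamma>\gamma_h$, $x_0=0$ and $u_0=\dots=u_{h-1}=0$, then

$$\sum_{t<h}\big(|z_t|^2-\gamma^2|w_t|^2\big)+|x_h|_P^2\le0\quad\text{for all }w.\tag{6}$$

See [4, Lemma 1(ii) and its proof]. If $\gamma_h>\gamma_1$, continuity extends (6) to $\gamma=\gamma_h$.

### B. Problem statement

Let $\gamma_h^{\rm ran}$ be the infimum of $\gamma_\pi$ over all pairs with $r_\pi\le1/h$. Let $\gamma_h^{\rm det}$ be the same infimum over deterministic pairs. For a fixed seed any pair is a causal state feedback, so

$$\gamma_1\le\gamma_h^{\rm ran}\le\gamma_h^{\rm det}\le\gamma_h.\tag{7}$$

We ask when there is a pair with $\gamma_\pi<\gamma_h$ and $r_\pi<1/h$, and how small $\gamma_h^{\rm ran}/\gamma_h$ is.

*Remark 1.* The bound (3) also covers disturbances that know the seed or are generated in feedback. The bound (4) covers exogenous disturbances. These may be designed with full knowledge of the maps (2), but they must be independent of the seed.

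## III. Main results

**Theorem 1.** Suppose that Assumption 1 holds and $\gamma_h>\gamma_1$. Then there are constants $r<1/h$ and $C$, and a pair $\pi$ with a deterministic controller and bounded inter-transmission times, such that

$$\gamma_\pi<\gamma_h\qquad\text{and}\qquad r_\pi\le r.$$

Moreover, let $w$ be any fixed nonzero sequence, square-summable or not, with first nonzero term $w_{t_0}$. Then for all $T>t_0$,

$$\mathbb E N_T\le rT+C+C\log\frac{\sum_{t<T}|w_t|^2}{|w_{t_0}|^2}.\tag{8}$$

The condition $\gamma_h>\gamma_1$ is necessary, since every pair has $\gamma_\pi\ge\gamma_1$. By (8), the saving persists for bounded disturbances that never decay. The seed can also be read from the disturbance itself.

**Corollary 1.** Under the hypotheses of Theorem 1, there are $r<1/h$ and a deterministic pair with $\gamma_\pi<\gamma_h$ such that $\limsup N_T/T\le r$ for every $(w_1,w_2,\dots)\in\ell_2$ and Lebesgue-almost every $w_0$. The exceptional null set may depend on $(w_1,w_2,\dots)$.

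Write $f_h\asymp g_h$ if $f_h/g_h$ lies between two positive constants that depend only on the plant.

**Theorem 2.** Suppose that Assumption 1 holds, and let $\rho$ be the spectral radius of $A$.

(i) If $\rho>1$, then $\gamma_h^{\rm ran}\asymp\gamma_h/\sqrt h$ and $\gamma_h^{\rm det}\asymp\gamma_h\asymp\|A^h\|$.

(ii) If $\rho\le1$, then $\gamma_h^{\rm ran}\asymp\gamma_h^{\rm det}\asymp\gamma_h$.

(iii) For the scalar plant $A=a$, $B=Q=R=1$, and any fixed $h\ge2$,

$$\lim_{a\to\infty}\frac{\gamma_h^{\rm ran}}{\gamma_h}=\frac1{\sqrt h},\qquad\lim_{a\to\infty}\frac{\gamma_h^{\rm det}}{\gamma_h}=1.$$

Our scheduler follows a random time-triggered *plan*, which performs well on average for each fixed disturbance. An event-triggered *guard* overrides the plan when the disturbance is large compared with the surplus accumulated so far.

Call a controller *linear with memory $m$* if it has the following form. It applies $u_t=K\hat x_t$, where $A+BK$ is Schur and $\hat x_t=x_t$ whenever $\sigma_t=1$. If $\sigma_t=0$ and $\ell$ is the last transmission time, then $\hat x_t$ is a linear function of the states transmitted in $[\ell-m,\ell]$. Its coefficients depend only on $t-\ell$ and $\sigma_{\ell-m},\dots,\sigma_\ell$. We write $e_t=x_t-\hat x_t$, and $\gamma_K$ for the gain of $u=Kx$.

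A *pattern* $\sigma^i$ is a nonzero periodic binary sequence, with density of ones $r_i$. It is *stable* if it yields an exponentially stable linear periodic closed loop. Given finitely many stable patterns, let $M$ be a common period that exceeds $m$ plus their longest inter-transmission time. Let $z^{i,\phi}(w)$ be the response from rest under the schedule $\sigma_t=\sigma^i_{t-\phi}$, and put

$$J_i(w)=\frac1M\sum_{\phi=0}^{M-1}\|z^{i,\phi}(w)\|^2.$$

A *mixture with gain $\bar\gamma$ and rate $\bar r$* is a choice of probabilities $p_i$ such that

$$\sum_ip_iJ_i(w)\le\bar\gamma^2\|w\|^2\quad\text{for all }w\in\ell_2,\qquad\sum_ip_ir_i=\bar r.\tag{9}$$

---

**Algorithm 1: Policy of the scheduler**

The parameters are a mixture, a level $\gamma$, a quadratic form $V$, integers $q,\bar U$, and numbers $\Lambda>1$, $\kappa>0$. Divide time into blocks of length $\bar T=(q^2+q+2)M$. In block $j=0,1,\dots$ do the following.

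1. Compute the *credit* $c_j=V(x_0)-V(x_{j\bar T})+\sum_{t<j\bar T}(\gamma^2|w_t|^2-|z_t|^2)$.
2. Make four fresh independent draws: $i$ with probability $p_i$, and uniformly $\phi\in\{0,\dots,M-1\}$, $t_1\in\{2M,3M,\dots,(q+1)M\}$ and $U\in\{1,\dots,\bar U\}$. Set $t_2=t_1+q^2M$ and $\theta=\kappa c_j\Lambda^{-U}$.
3. Now count time from the start of the block. The plan is $\sigma^i_{t-\phi}$ for $t_1-M\le t<t_2$, and is to transmit at all other times.
4. Transmit at time $t$ if this is planned, or if the guard condition $s_t:=|x_0|^2+\sum_{k<t}|w_k|^2>\theta$ holds.

---

The scheduler can carry out these steps, since it recovers past disturbances from (1). Lemma 1 shows that for any $\gamma>\max\{\bar\gamma,\gamma_K\}$ and $r>\bar r$, suitable parameters give $\gamma_\pi\le\gamma$, $r_\pi\le r$ and (8).

**Proof of Theorem 1.** Lemma 2 provides a linear controller and a mixture with $\gamma_K<\gamma_h$, $\bar\gamma<\gamma_h$ and $\bar r<1/h$. Apply Lemma 1 with $\max\{\bar\gamma,\gamma_K\}<\gamma<\gamma_h$ and $\bar r<r<1/h$. Inter-transmission times are at most $M$. ∎

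**Proof of Corollary 1.** Take the pair just constructed and an integer $\tau\ge2$. For $t<\tau$, transmit and apply $u_t=Kx_t$. Both agents then know $w_0=x_1$, and hence $\check x_t=(A+BK)^{t-1}w_0$.

From time $\tau$ on, run the pair on $x'_t=x_t-\check x_t$ and add $K\check x_t$ to the input it produces. As seed, use the fractional part of the first entry of $w_0$. The state $x'$ obeys (1), and $x'_\tau$ does not depend on $w_0$. So Lemma 1(b) gives the claim on the rate.

By Lemma 1(a) and the triangle inequality,

$$\|z\|\le\Big(\sum_{t<\tau}|z_t|^2+V(x'_\tau)+\gamma^2\sum_{t\ge\tau}|w_t|^2\Big)^{1/2}+C|\check x_\tau|.$$

Replacing $x'_\tau$ by $x_\tau$ changes the square root by at most $C|\check x_\tau|$. After this replacement it is at most $\gamma\|w\|$, by (14) below. The gain is therefore at most $\gamma+C\|(A+BK)^{\tau-1}\|$, which is below $\gamma_h$ for large $\tau$. ∎

**Proof of Theorem 2.** Put $\Sigma_k=\sum_{j<k}\|A^j\|$.

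*Upper bounds.* Fix $K$ with $A+BK$ Schur, and use $\hat x_{t+1}=(A+BK)\hat x_t$ between transmissions. Every pattern is stable, and $\|z\|\le C(\|w\|+\|e\|)$. If the last transmission was at time $t-k$, then $e_t=\sum_{j=1}^kA^{j-1}w_{t-j}$.

For period $h$, Young's convolution inequality gives $\|e\|\le\Sigma_h\|w\|$. For period $h+1$ and a given $t$, each $k\in\{0,\dots,h\}$ occurs for exactly one phase. The phase average of $\|e\|^2$ is thus at most $\frac1{h+1}\sum_{k\le h}\Sigma_k^2\|w\|^2$. With Lemma 1,

$$\gamma_h\le C\Sigma_h,\qquad(\gamma_h^{\rm ran})^2\le C\Big(1+\frac1h\sum_{k\le h}\Sigma_k^2\Big).\tag{10}$$

*Lower bounds.* Let $\pi$ have finite gain and $r_\pi\le1/h$. Choose $G$ with $A-GC_2$ Schur, and write $x_{t+1}=(A-GC_2)x_t+GC_2x_t+Bu_t+w_t$. This gives $\|x\|\le C(\|z\|+\|w\|)$. Since $\gamma_\pi\ge\gamma_1>0$, we have $\|x\|\le\Gamma\|w\|$ with $\Gamma=C\gamma_\pi$.

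For $\lambda>0$ and a standard normal scalar $\xi$, define

$$H(\lambda)=\sum_{k\ge0}\mathbb E\Big(1-\frac{\|A^k\|^2\xi^2}{\lambda}\Big)_+.$$

The $k$th term is at most $\min\{1,\sqrt\lambda/\|A^k\|\}$. Let $\mathcal T_p$ be the matrix taking $(w_0,\dots,w_{p-1})$ to $(x_1,\dots,x_p)$ when $u=0$. For $h\ge2$, Lemma 4 gives

$$n\Gamma^2\ge\frac{\lambda\,(h-H(\lambda))}{h},\qquad\Gamma\ge\frac18\|\mathcal T_{\lfloor h/2\rfloor}\|,\tag{11}$$

and, if $\pi$ is deterministic,

$$n\Gamma^2\ge\lambda\,(h-H(\lambda)).\tag{12}$$

By (7), it suffices to prove (i) and (ii) for large $h$. For $\rho>0$, let $\nu$ be the largest size of a Jordan block whose eigenvalue has modulus $\rho$. Then $\|A^k\|\asymp(k+1)^{\nu-1}\rho^k$.

(i) Here $\|A^j\|\le C\rho^{j-k}\|A^k\|$ for $j\le k$. So (10) gives $\gamma_h\le C\|A^h\|$ and $\gamma_h^{\rm ran}\le C\|A^h\|/\sqrt h$. The same inequality gives $H(\|A^j\|^2)\le j+d$, with an integer $d$ independent of $j$. Take $\lambda=\|A^{h-d-1}\|^2\asymp\|A^h\|^2$. Then $h-H(\lambda)\ge1$, and (11), (12) give the matching lower bounds.

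(ii) If $\rho<1$, then $\gamma_h$ is bounded by (10), and (7) finishes the proof. If $\rho=1$, then $\gamma_h\le Ch^\nu$. The Jordan form provides complex vectors $f_1,f_2$ and a number $\mu$ with $|\mu|=1$ such that $f_1^*A^jf_2=\binom j{\nu-1}\mu^{j-\nu+1}$. The input $w_t=\mu^tf_2$ yields $|f_1^*x_k|=\binom k\nu$. Hence $\|\mathcal T_p\|\ge p^\nu/C$, and (11) gives $\gamma_h^{\rm ran}\ge h^\nu/C$.

(iii) Let $a\ge1$, and take $K=-a$ in the controller above. Under period $h$ we have $x_t=\sum_{j=1}^ka^{j-1}w_{t-j}$, where $t-k$ is the last transmission strictly before $t$. Also $u_t=-ax_t$ if $k=h$, and $u_t=0$ otherwise. Mix this pattern with period $h+1$, giving the latter an arbitrarily small probability. Young's inequality and Lemma 1 give

$$\gamma_h^2\le(1+a^2)\Sigma_h^2,\qquad(\gamma_h^{\rm ran})^2\le\frac1h\Big(\sum_{k=1}^h\Sigma_k^2+a^2\Sigma_h^2\Big).\tag{13}$$

Here we used that the last expression is at least $\gamma_K^2=1+a^2$. As $a\to\infty$, the two bounds are asymptotic to $a^{2h}$ and $a^{2h}/h$.

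Conversely, $ax_t=x_{t+1}-u_t-w_t$ shows that we may take $\Gamma=(\gamma_\pi+1)/(a-1)$. For $\lambda=a^{2h-3/2}$,

$$\lambda(h-H(\lambda))\ge\mathbb E\min\{\lambda,a^{2h-2}\xi^2\}-\lambda^{3/2}\sum_{k\ge h}a^{-k}=(1-o(1))\,a^{2h-2}.$$

By (11) and (12), $\gamma_h^{\rm ran}\ge(1-o(1))a^h/\sqrt h$ and $\gamma_h^{\rm det}\ge(1-o(1))a^h$. ∎

*Remark 2.* The factor $\sqrt h$ has a simple origin. In an unstable plant, the harmful disturbances are those that arrive just after a transmission. A disturbance that knows the transmission times spends its energy only there, while one that does not must spend it at all $h$ steps.

## IV. Numerical examples

### A. Unstable scalar system

Let $A=3$ and $B=Q=R=1$. Under period $h$, the inputs $u_0,\dots,u_{h-1}$ do not depend on $w$, so they vanish if the gain is finite. If $w$ is supported on $[0,h)$, the cost from time $h$ on is at least the LQ cost, which is at least $9x_h^2$. Hence $\gamma_h^2\ge9\sum_{k<h}9^k$. Comparing with (13) gives the following bounds.

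| $h$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| lower bound on $\gamma_h$ | 9.48 | 85.9 | 773 | 6958 |
| upper bound on $\gamma_h^{\rm ran}$ | 8.98 | 63.7 | 473 | 3690 |

At rate $1/8$, the guaranteed gain is reduced by more than 46%.

### B. Integrator

Let $A=B=Q=R=1$, the scalar example of [7]. Then (13) gives $(\gamma_h^{\rm ran})^2\le(h+1)(2h+1)/6+h$. The matrix $\mathcal T_h$ is the triangular matrix of ones, so

$$\gamma_h\ge\|\mathcal T_h\|=\frac1{2\sin(\pi/(4h+2))}\ge\frac{2h+1}\pi.$$

Thus $\limsup_{h\to\infty}\gamma_h^{\rm ran}/\gamma_h\le\pi/\sqrt{12}<0.907$. The improvement factor is bounded, by Theorem 2(ii), but it does not tend to one.

## V. Concluding remarks

Under Assumption 1 and $\gamma_h>\gamma_1$, a scheduler with memory and private coins strictly improves both the $\ell_2$ gain and the rate of optimal periodic control. The gain bound holds for all seeds, and the rate bound holds almost surely for each fixed disturbance. For exponentially unstable plants, the best improvement in gain is of order $\sqrt h$.

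The margin in Theorem 1 is not quantified in general, and the blocks of Algorithm 1 may be long. We have not determined the exact value of $\gamma_h^{\rm ran}$. Nor do we know whether $\gamma_h^{\rm ran}\ge c\,\gamma_h/\sqrt h$ holds with a constant $c>0$ independent of the plant.

## VI. Proofs

Lemmas 1 and 2 concern the construction, and Lemmas 3 and 4 the lower bounds.

**Lemma 1.** Consider a linear controller and a mixture (9). Let $\gamma>\max\{\bar\gamma,\gamma_K\}$ and $r>\bar r$. The parameters of Algorithm 1 can be chosen so that, for every initial state $x_0$ and every $w\in\ell_2$:

(a) $\|z\|^2\le V(x_0)+\gamma^2\|w\|^2$ for every seed;

(b) $\limsup N_T/T\le r$ almost surely.

Moreover, for $x_0=0$, (8) holds for every nonzero sequence $w$.

**Proof.** Put $\Delta_t=|z_t|^2-\gamma^2|w_t|^2+V(x_{t+1})-V(x_t)$. By the strict bounded real lemma, there are a positive definite quadratic form $V$ and $0<\delta\le\gamma^2-\bar\gamma^2$ such that

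$$\Delta_t\le-\delta(|x_t|^2+|w_t|^2)\quad\text{whenever }u_t=Kx_t.\tag{14}$$

In Steps 1 and 2 we consider one block, count time from its start, and condition on the draws of earlier blocks. The first $M$ slots of the block are transmissions, so the controller uses no earlier data. Let

$$g=\sum_{t<\bar T}\Delta_t,\qquad s=|x_0|^2+\sum_{t<\bar T}|w_t|^2.$$

The block's initial state and disturbance, and hence $s$, do not depend on its draws.

*Step 1: the plan alone.* Let $g^0$ be the value of $g$ when the guard is disabled. In this step, constants do not depend on $q$.

Let $\bar x$ be the trajectory of the block under $u=Kx$. Then $\sum_t|\bar x_t|^2\le Cs$. Put

$$\eta^2=\sum_{t=t_1-2M}^{t_1-1}(|\bar x_t|^2+|w_t|^2).$$

Each $t$ occurs in this sum for at most two of the $q$ values of $t_1$, so $\mathbb E\eta^2\le Cs/q$. We have $x_t=\bar x_t$ up to time $t_1-M$. Therefore the states on $[t_1-M,t_1]$, and the inputs and disturbances on $[t_1-M,t_1)$, are bounded by $C\eta$.

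On $[t_1,t_2)$, the choice of $M$ makes the loop coincide with the periodic loop of $(i,\phi)$, started from the history $x_{t_1-M},\dots,x_{t_1}$. Let $w'$ equal $w$ on $[t_1,t_2)$ and zero elsewhere. Linearity and exponential stability give

$$\Big(\sum_{t=t_1}^{t_2-1}|z_t|^2\Big)^{1/2}\le\|z^{i,\phi}(w')\|+C\eta,\qquad|x_{t_2}|^2\le C\eta^2+C\sum_{t<t_2}e^{-(t_2-t)/C}|w_t|^2.$$

The pair $(i,\phi)$ is independent of $w'$. So (9) and the Cauchy–Schwarz inequality yield

$$\mathbb E\sum_{t=t_1}^{t_2-1}|z_t|^2\le\bar\gamma^2\,\mathbb E\|w'\|^2+Cs/\sqrt q.$$

Since $t_2$ is uniform over $q$ distinct values, $\mathbb E|x_{t_2}|^2\le Cs/q$. Outside $[t_1-M,t_2)$, and in particular at $t=0$, (14) applies. Adding these estimates gives $\mathbb Eg^0\le-\delta s+Cs/\sqrt q$.

The expected number of planned transmissions is at most $(q^2\bar r+q+2)M$. Fix $q$ so large that this is at most $r\bar T$ and

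$$\mathbb Eg^0\le-\delta s/2.\tag{15}$$

*Step 2: the guard.* There is a constant $C_0\ge\delta$ such that, for all draws and all $\theta\ge0$,

$$|g|\le C_0s,\qquad g\le C_0\theta-\delta s/2.\tag{16}$$

Indeed, a block has finitely many possible schedules, and for each of them $g$ is a quadratic form in $(x_0,w)$. This gives the first bound. Next, since $u_t=Kx_t-Ke_t$, (14) implies

$$\Delta_t\le-\tfrac\delta2(|x_t|^2+|w_t|^2)+C|e_t|^2.$$

For each schedule, $e_t$ is linear in $x_0,w_0,\dots,w_{t-1}$, so $|e_t|^2\le Cs_t$. If $e_t\ne0$, then $\sigma_t=0$ and hence $s_t\le\theta$. Summing over $t$ gives the second bound.

Choose

$$\Lambda=4C_0/\delta,\qquad\bar U=\lceil10C_0/\delta\rceil,\qquad\kappa=\delta/(16C_0^2).$$

Suppose the credit is positive, and condition on $U$. There are three cases.

- If $s\le\theta$, the guard is inactive and (15) applies.
- If $s\ge\Lambda\theta$, then $g\le-\delta s/4$ by (16).
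- The case $\theta<s<\Lambda\theta$ occurs for at most one value of $U$, and then $g\le C_0s$.

Averaging over $U$,

$$\mathbb Eg\le-\frac{\delta s}4+\frac{(C_0+\delta/4)s}{\bar U}\le-\frac{\delta s}8.\tag{17}$$

*Step 3: the gain.* We have $c_0=0$ and $c_{j+1}=c_j-g$, where $g$ and $s$ now refer to block $j$. By (16) and induction, for every seed,

$$c_{j+1}\ge(1-C_0\kappa)c_j+\delta s/2\ge0.\tag{18}$$

Letting $j\to\infty$ in the definition of $c_j$ proves (a).

*Step 4: the rate.* If $x_0=0$ and $w=0$, the guard never acts. Otherwise let $j_0$ be the first block with $s>0$. This index and its value of $s$ are not random, and the guard does not act earlier. By (18), $c_j>0$ for all $j>j_0$.

For such $j$, put $y=s/c_j$ and $X=-g/c_j$, so that $c_{j+1}/c_j=1+X$. If $y\ge\kappa$, then $s\ge\Lambda\theta$ for every $U$, and so $X\ge\delta\kappa/4$. If $y<\kappa$, then $|X|\le C_0y\le1/16$. In that case $\log(1+X)\ge X-X^2$ and (17) give

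$$\mathbb E[\log(1+X)\mid\text{earlier draws}]\ge\delta y/8-C_0^2y^2\ge\delta y/16.$$

Hence there is a constant $\beta>0$ with

$$\mathbb E[\log c_{j+1}-\log c_j]\ge\beta\,\mathbb P(y>\kappa\Lambda^{-\bar U})\ge\beta\,\mathbb P(\text{the guard acts in block }j).$$

These expectations exist, because $c_j$ takes finitely many values.

Sum over $j$, using (18) at $j_0$ and the bound $c_j\le V(x_0)+\gamma^2\sum_{t<j\bar T}|w_t|^2$. For $w\in\ell_2$, the expected number of blocks in which the guard acts is finite. The planned counts of the blocks are independent and identically distributed, with mean at most $r\bar T$. The strong law of large numbers gives (b).

For $x_0=0$ and any nonzero $w$, we have $c_{j_0+1}\ge\delta|w_{t_0}|^2/2$. Among the blocks that begin before $T$, the expected number in which the guard acts is then at most

$$2+\frac1\beta\log\frac{2\gamma^2\sum_{t<T}|w_t|^2}{\delta|w_{t_0}|^2}.$$

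Each such block adds at most $\bar T$ transmissions, which proves (8). ∎

The next lemma rests on a dichotomy. Randomizing the phase of periodic control gives a strict saving unless the disturbance is linearly predictable. If it is predictable, few transmissions are needed.

**Lemma 2.** If Assumption 1 holds and $\gamma_h>\gamma_1$, then there are a linear controller with $\gamma_K<\gamma_h$ and a mixture with $\bar\gamma<\gamma_h$ and $\bar r<1/h$.

**Proof.** Use the matrices of Section II-A at $\gamma=\gamma_h$, and let $K=K_{\gamma_h}$. Then $\gamma_K<\gamma_h$. Note that $h\ge2$.

*First pattern.* Transmit with period $h$, and between transmissions use

$$\hat x_{t+1}=(I+L)(A+BK)\hat x_t.\tag{19}$$

Within a period starting at $\ell$, we have $e_\ell=0$ and $e_{t+1}=(I+L)Ae_t+v_t$. Summing (5) gives

$$\sum_{t=\ell}^{\ell+h-1}(|z_t|^2-\gamma_h^2|w_t|^2)+|x_{\ell+h}|_P^2-|x_\ell|_P^2=\Psi(v_\ell,\dots,v_{\ell+h-2})-|v_{\ell+h-1}|_W^2,\tag{20}$$

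where the quadratic form $\Psi$ does not depend on $x_\ell$. When $x_\ell=0$, the inputs vanish over the period and $v$ is arbitrary. So (6) implies $\Psi\le0$.

For $w=0$ and any initial state, (20) gives $z\in\ell_2$, and then $x\in\ell_2$ by Assumption 1. The pattern is therefore stable.

For $w\in\ell_2$, let $d_t$ be the value of $v_t$ in the loop whose phase places a transmission at $t+1$. Summing (20) over periods and averaging over phases gives

$$J_1(w)\le\gamma_h^2\|w\|^2-\frac1h\sum_t|d_t|_W^2.$$

The map $w\mapsto d$ is linear. It is time-invariant, since shifting both $w$ and the phase shifts the trajectory. Also, $d_t-w_t$ is a fixed linear function of $x_{t+1-h}$ and $w_{t+1-h},\dots,w_{t-1}$. In terms of the unit delay $\zeta$, the state at a transmission time has transfer function

$$(I-\zeta^h\mathcal A)^{-1}\sum_{j=1}^hE_j\zeta^j$$

from $w$. Here $\mathcal A$ is the one-period closed-loop matrix, which is Schur, and the $E_j$ are constant matrices. Thus $d=D(\zeta)w$, where $D$ is real rational, has no poles in $|\zeta|\le1$, and satisfies $D(0)=I$.

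Write $\det D=\chi/\psi$, with real polynomials satisfying $\chi(0)=\psi(0)=1$. Then $\chi I=\psi\operatorname{adj}(D)\,D$, and $\psi\operatorname{adj}(D)$ is bounded on the unit circle. Hence $\|\chi(\zeta)w\|\le C\|d\|$. So there is $\beta_1>0$ with

$$J_1(w)\le\gamma_h^2\|w\|^2-\beta_1\|\chi(\zeta)w\|^2.\tag{21}$$

*Second pattern.* Write $\chi(\zeta)=1+\sum_{j=1}^m\chi_j\zeta^j$ with $m\ge1$, allowing zero coefficients. Transmit $m+1$ consecutive states once every $2h(m+1)$ steps. The density is $1/(2h)$.

After a burst ending at $\ell$, the controller computes $\hat w_t=x_{t+1}-(A+BK)x_t=w_t$ for $\ell-m\le t<\ell$. From time $\ell$ until the next transmission, it uses

$$\hat w_t=-\sum_{j=1}^m\chi_j\hat w_{t-j},\qquad\hat x_{t+1}=(A+BK)\hat x_t+\hat w_t.\tag{22}$$

On this interval $\chi(\zeta)(w-\hat w)=\chi(\zeta)w$ and $e_{t+1}=Ae_t+w_t-\hat w_t$, both with zero initial conditions. The intervals are disjoint and have a fixed length, so $\|e\|\le C\|\chi(\zeta)w\|$. If $w=0$, then $e=0$ after the first complete burst, so the pattern is stable.

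For every phase, $\|z\|\le\gamma_K\|w\|+C\|e\|$. Fix $\gamma'\in(\gamma_K,\gamma_h)$. Then there is $\beta_2>0$ with

$$J_2(w)\le\gamma'^2\|w\|^2+\beta_2\|\chi(\zeta)w\|^2.\tag{23}$$

*The mixture.* Let the controller use (22) if $\sigma_{\ell-m}=\dots=\sigma_\ell=1$, and (19) otherwise. It is linear with memory $m$. Since $h\ge2$ and $m\ge1$, it acts as described above under each pattern.

Take $p_1=\beta_2/(\beta_1+\beta_2)$ and $p_2=1-p_1$. The last terms of (21) and (23) cancel, leaving

$$\bar\gamma^2=p_1\gamma_h^2+p_2\gamma'^2<\gamma_h^2,\qquad\bar r=\frac{p_1}h+\frac{p_2}{2h}<\frac1h.\qquad∎$$

For the lower bounds, fix a pair $\pi$ with $\|x\|\le\Gamma\|w\|$ for all $w\in\ell_2$ and all seeds. Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of the seed.

A *generator*, started at time $T_0$ with amplitude $\epsilon>0$, produces each $w_t$, $t\ge T_0$, as a function of $\xi_0,\dots,\xi_t$, with $\mathbb E|w_t|^2\le n\epsilon^2$. Before $T_0$, the disturbance is the one produced by earlier runs. The next lemma turns a persistent generator into a square-summable disturbance.

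**Lemma 3.** Suppose that a generator satisfies, for all $T>T_0$, all $\epsilon$ and all earlier runs,

$$\mathbb E\sum_{t=T_0}^{T-1}\big(\Gamma^2|w_t|^2-|x_{t+1}|^2\big)\le\alpha\epsilon^2\big(\mathbb E[N_T-N_{T_0}]-r_0(T-T_0)+C\big),\tag{24}$$

with constants $\alpha>0$, $r_0$ and $C$. Then $r_\pi\ge r_0$.

**Proof.** We may assume $r_0>0$. Fix $r\in(0,r_0)$, and let

$$b(T)=\mathbb E\sum_{t<T}\big(\Gamma^2|w_t|^2-|x_{t+1}|^2\big).$$

Truncating $w$ at time $T$ and using causality shows that $b(T)\ge0$.

Set $T_0=0$. For $j=0,1,\dots$, run the generator with amplitude $2^{-j}$ from $T_j$ until the first time $T_{j+1}>T_j$ at which $\mathbb EN_{T_{j+1}}\ge rT_{j+1}$. These times are not random. For $T_j<T\le T_{j+1}$ we have $\mathbb E[N_T-N_{T_j}]\le r(T-T_j)+1$. Therefore

$$0\le b(T)\le b(T_j)+\alpha4^{-j}\big(C+1-(r_0-r)(T-T_j)\big).$$

It follows that each $T_{j+1}$ is finite. Taking $T=T_{j+1}$ and summing over $j$ gives $\sum_j4^{-j}(T_{j+1}-T_j)<\infty$. Hence $\mathbb E\|w\|^2<\infty$, and $w\in\ell_2$ almost surely.

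Since $w$ is independent of the seed, Fubini's theorem gives $\limsup N_T/T\le r_\pi$ almost surely. As $N_T/T\le1$, the reverse Fatou lemma gives $r\le\limsup\mathbb EN_T/T\le r_\pi$. Let $r\uparrow r_0$. ∎

**Lemma 4.** Let $h\ge2$ and $r_\pi\le1/h$. Then (11) holds for every $\lambda>0$. If $\pi$ is deterministic, so does (12).

**Proof.** We use the fact that $\mathbb P(|\xi+y|\le c)$ is largest at $y=0$ for a standard normal $\xi$. Write $\bar N=\mathbb E[N_T-N_{T_0}]$.

*The bounds involving $H$.* We may assume $H(\lambda)<h$. Call a time $\ell\ge T_0$ *marked* if $\ell=T_0$ or $\sigma_\ell=1$. Consider two generators.

- (G1) Set $w_t=\epsilon\xi_t$ at all times.
- (G2) Set $w_t=\epsilon\xi_t$ at marked times and $w_t=0$ otherwise.

We use (G2) only for deterministic pairs, for which it does not depend on the seed.

For marked $\ell$ and $k\ge0$, let $\tilde x_{\ell,k}$ be the state that would result at time $\ell+k+1$ if $\sigma_{\ell+1},\dots,\sigma_{\ell+k}$ were forced to be zero. The inputs would then be determined by the seed and the data up to time $\ell$. Thus, for either generator,

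$$\tilde x_{\ell,k}=\epsilon A^k\xi_\ell+y_{\ell,k},$$

where both $y_{\ell,k}$ and the event that $\ell$ is marked are functions of the seed and of the $\xi_t$ with $t\ne\ell$. Condition on these variables and project onto a leading left singular vector of $A^k$. This gives

$$\mathbb E\Big[\mathbf 1_{\{\ell\text{ marked}\}}\sum_{k\ge0}\Big(1-\frac{|\tilde x_{\ell,k}|^2}{\lambda\epsilon^2}\Big)_+\Big]\le H(\lambda)\,\mathbb P(\ell\text{ marked}).$$

Every actual state $x_{t+1}$ equals $\tilde x_{\ell,t-\ell}$, where $\ell$ is the last marked time not after $t$. Summing over $\ell\in[T_0,T)$, we obtain

$$\mathbb E\sum_{t=T_0}^{T-1}|x_{t+1}|^2\ge\lambda\epsilon^2\big(T-T_0-H(\lambda)(\bar N+1)\big).$$

Under (G1), the expected disturbance energy is $n\epsilon^2(T-T_0)$. So (24) holds with

$$\alpha=\lambda H(\lambda),\qquad r_0=\frac{\lambda-n\Gamma^2}{\lambda H(\lambda)}.$$

Under (G2), it is at most $n\epsilon^2(\bar N+1)$. So (24) holds with

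$$\alpha=n\Gamma^2+\lambda H(\lambda),\qquad r_0=\lambda/\alpha.$$

In each case Lemma 3 gives $r_0\le1/h$. This yields the first bound of (11), and (12), respectively.

*The bound involving $\mathcal T_p$.* Let $p=\lfloor h/2\rfloor$ and $\lambda=\|\mathcal T_p\|^2/16$. Let $\varphi$ be a unit leading right singular vector of $\mathcal T_p$. Divide time from $T_0$ on into windows of length $p$. On a window starting at $\ell$, apply the disturbance $\epsilon\xi\varphi$, where $\xi$ is the first entry of $\xi_\ell$.

If the window contains no transmission, then

$$(x_{\ell+1},\dots,x_{\ell+p})=\epsilon\xi\,\mathcal T_p\varphi+y,$$

where $y$ is determined by the seed and the earlier $\xi_t$. The right side has squared norm at most $\lambda\epsilon^2$ with probability at most $\mathbb P(|\xi|\le1/4)\le1/4$. The expected state energy of the window is therefore at least

$$\lambda\epsilon^2\big(\tfrac34-\mathbb E[\text{number of transmissions in the window}]\big).$$

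Its expected disturbance energy is $\epsilon^2$. Sum over windows, absorbing a final incomplete window into $C$. This gives (24) with $\alpha=\lambda$ and $r_0=(3/4-\Gamma^2/\lambda)/p$. By Lemma 3, $r_0\le1/h\le1/(2p)$. Hence $\Gamma^2\ge\lambda/4$, which is the second bound of (11). ∎
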